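\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\dd{\,{\rm d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Approximating $L_1$-distances between mixture distributions without stochastic integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of approximating all pairwise $L_1$-distances among $m$ piecewise linear
densities with $n$ pieces each. Mahalanabis and \v{S}tefankovi\v{c} proved that
$O(m(m+n)\eps^{-2}\ln(m/\delta))$ operations suffice for relative error $\eps$ and confidence
$1-\delta$. Their proof requires an exact sampler for a two-dimensional stochastic integral.

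We give a short elementary proof. We evaluate the densities at one random point between each two
consecutive breakpoints, and take three Cauchy projections of these values. The geometric mean of
the three projected distances, suitably scaled, is an unbiased estimator with bounded relative
variance.

The same proof handles piecewise polynomial densities of degree $d$. There it improves the factor
$d^3\eps^{-3}$ in their running time to $d^2\eps^{-2}$.
\end{abstract}

\section{Introduction}

Let ${\cal F}=\{f_1,\dots,f_m\}$, $m\geq 2$, be a family of probability densities on the real line,
each made of $n$ linear or polynomial pieces, and let $\eps,\delta\in(0,1)$. The task is to find a
{\em $(\delta,\eps)$-relative-error approximation} of the distances in ${\cal F}$, that is, random
numbers $D_{jk}$ for which the event
\begin{equation}\label{goal}
(1-\eps)D_{jk}\leq\|f_j-f_k\|_1\leq(1+\eps)D_{jk}\qquad\mbox{for all }j,k\in[m]
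\end{equation}
has probability at least $1-\delta$. For linear pieces, integrating each difference separately costs
$\Theta(m^2n)$ operations. The main theorem of Mahalanabis and
\v{S}tefankovi\v{c}~\cite[Theorem~4.1]{MS09}, who were motivated by density estimation, states that
an approximation costs only $O(m(m+n)\eps^{-2}\ln(m/\delta))$ operations.

Their proof extends Indyk's Cauchy random projections~\cite{Ind06} from vectors to functions. It
produces random variables $X_j$ such that $X_j-X_k$ is Cauchy with scale exactly $\|f_j-f_k\|_1$. For
this one has to sample the integral of $x\mapsto(1,x)$ against Cauchy motion. They find its density
by Fourier inversion, bound the resulting complex arctangents by a bivariate Student density through
a case analysis, and then apply rejection sampling. They also note that a fine discretization avoids
these steps, but it loses a factor $1/\eps$~\cite[Remark~5.6]{MS09}. We know of no other proof of the
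full bound.

Our starting point is that the scale does not have to be exact. It can be a random number whose
{\em mean} is $\|f_j-f_k\|_1$, provided that we estimate it without bias. A Riemann sum with one
random node in each interval is such a number. For linear pieces this sum never exceeds four times its
mean, so the extra randomness costs only a constant factor in the variance. We thus obtain the theorem
from one-dimensional uniform and Cauchy samples alone. The density formula and the sampler
of~\cite{MS09} are not needed, and we do not reprove them.

The individual tools are known; the contribution is their combination. The unbiased geometric mean
estimator is due to Li, Hastie, and Church~\cite{LHC07}. The closest use of it that we know is by
Nelson and Woodruff~\cite{NW10} (see also~\cite{KNPW11}), who hash the coordinates of a vector into
buckets, keep three Cauchy projections per bucket, and add up the estimates. Our random nodes take the
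place of their buckets. The prefix sums that make the projections fast come from~\cite{MS09}. Random
quadrature nodes with importance weights (see, e.\,g.,~\cite{HH64}) and the median of means (see,
e.\,g.,~\cite{AMS99}) are standard. Apart from textbook facts, everything we use is proved below.

The paper is arranged as follows. Section~\ref{s2} recalls Cauchy random projections and fixes the
input format. Section~\ref{s3} gives the algorithm and reduces its analysis to a pointwise bound on a
single polynomial. We check this bound for linear functions in Section~\ref{s4}, which completes the
proof of the main theorem, and for higher degrees in Section~\ref{s5}.

\section{Cauchy random projections}\label{s2}

For $R\geq 0$ let $C(0,R)$ be the distribution of $RZ$, where $Z$ has density $1/(\pi(1+z^2))$. Its
characteristic function is $\xi\mapsto e^{-R|\xi|}$. Multiplying characteristic functions gives the
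property on which the projections of~\cite{Ind06} rest.

\begin{fct}\label{stable}
If $Z_1,\dots,Z_s$ are independent samples from $C(0,1)$ and $v\in\R^s$, then
$\sum_\ell v_\ell Z_\ell$ has distribution $C(0,\sum_\ell|v_\ell|)$.
\end{fct}

Three samples are enough to estimate the scale with no bias and finite variance.

\begin{lem}[a special case of Lemma~3 of~\cite{LHC07}]\label{three}
Let $V_1,V_2,V_3$ be independent samples from $C(0,R)$, and let
$W=\frac{3\sqrt3}{8}|V_1V_2V_3|^{1/3}$. Then $E[W]=R$ and $E[W^2]=\frac{27}{8}R^2$.
\end{lem}

\begin{proof}
Let $Z$ be from $C(0,1)$ and $0<\lambda<1$. The substitution $y=z^2$ and Euler's integral
$\int_0^\infty y^{a-1}(1+y)^{-1}\dd y=\pi/\sin(\pi a)$, $0<a<1$, give
$$
E\big[|Z|^\lambda\big]=\frac2\pi\int_0^\infty\frac{z^\lambda}{1+z^2}\dd z=\frac1{\cos(\pi\lambda/2)}.
$$
Hence $E[|V_i|^{1/3}]=\frac{2}{\sqrt3}R^{1/3}$ and $E[|V_i|^{2/3}]=2R^{2/3}$. Both claims follow by
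independence.
\end{proof}

We use the input format of~\cite{MS09}. The endpoints of all the pieces form a sorted list
$a_1<\dots<a_s$, where $s\leq 2mn$. Let $d\geq 1$ bound the degrees and put
$\phi(x)=(1,x,\dots,x^d)$. The $i$-th piece of $f_j$ is described by two indices $b_{ji}<c_{ji}$ and a
coefficient vector $\alpha_{ji}\in\R^{d+1}$, so that
\begin{equation}\label{input}
f_j(x)=\sum_{i=1}^n\big(\alpha_{ji}\cdot\phi(x)\big)\,{\bf 1}\big[a_{b_{ji}}\leq x<a_{c_{ji}}\big].
\end{equation}
As in that paper, we count operations on real numbers, and evaluating an elementary function or
drawing a uniform sample has unit cost. (The tangent of a uniform angle is a sample from $C(0,1)$.)

Although there can be about $mn$ intervals, projecting all $m$ densities costs no more than reading
the input.

\begin{obs}\label{prefix}
Given points $x_\ell\in[a_\ell,a_{\ell+1})$ and numbers $z_\ell$, $\ell\in[s-1]$, the $m$ sums
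$\sum_\ell z_\ell f_j(x_\ell)$ can be computed with $O(dmn)$ operations in total.
\end{obs}

\begin{proof}
Compute the vectors $Y_1=0$ and $Y_{\ell+1}=Y_\ell+z_\ell\,\phi(x_\ell)$. The point $x_\ell$ lies in
the $i$-th piece of $f_j$ exactly when $b_{ji}\leq\ell<c_{ji}$. So the $j$-th sum equals
$\sum_{i=1}^n\alpha_{ji}\cdot(Y_{c_{ji}}-Y_{b_{ji}})$.
\end{proof}

\section{Random nodes}\label{s3}

We will choose the points $x_\ell$ at random, using a density with the following property. (For
linear pieces it will be the uniform density.)

\begin{dfn}
Let $K\geq 1$. A positive probability density $\rho$ on $(0,1)$ is a {\em $K$-envelope for degree $d$}
if every polynomial $p$ of degree at most $d$ satisfies
\begin{equation}\label{env}
\frac{|p(u)|}{\rho(u)}\leq K\int_0^1|p(v)|\dd v\qquad\mbox{for all }u\in(0,1).
\end{equation}
\end{dfn}

Write $h_\ell=a_{\ell+1}-a_\ell$. One {\em round} of the algorithm has three steps.
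\begin{enumerate}
\item Draw a single number $U$ from $\rho$. Put $x_\ell=a_\ell+h_\ell U$ for all $\ell\in[s-1]$.
\item Draw $Z_{r\ell}$, $r\in[3]$, $\ell\in[s-1]$, from $C(0,1)$, independently of each other and of
$U$. For $r\in[3]$ and $j\in[m]$ compute
$$
X_{rj}=\sum_{\ell=1}^{s-1}Z_{r\ell}\,\frac{h_\ell}{\rho(U)}\,f_j(x_\ell).
$$
\item For $j,k\in[m]$ output
$$
W_{jk}=\frac{3\sqrt3}{8}\prod_{r=1}^3|X_{rj}-X_{rk}|^{1/3}.
$$
\end{enumerate}

\begin{lem}\label{round}
Let $\rho$ be a $K$-envelope for degree $d$, and let $\Delta=\|f_j-f_k\|_1$. Then $E[W_{jk}]=\Delta$
and $E[W_{jk}^2]\leq 4K\Delta^2$.
\end{lem}

\begin{proof}
On $(0,1)$ each function $p_\ell(u)=h_\ell\,(f_j-f_k)(a_\ell+h_\ell u)$ is a polynomial of degree at
most $d$, and $\sum_\ell\int_0^1|p_\ell(u)|\dd u=\Delta$. Let
$$
R=\sum_{\ell=1}^{s-1}\frac{|p_\ell(U)|}{\rho(U)}.
$$
Since $U$ has density $\rho$, we have $E[R]=\Delta$. Summing \eqref{env} over the $p_\ell$ gives
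$R\leq K\Delta$, and so $E[R^2]\leq K\Delta\,E[R]=K\Delta^2$.

Conditionally on $U$, the three differences $X_{rj}-X_{rk}=\sum_\ell Z_{r\ell}\,p_\ell(U)/\rho(U)$ are
independent, and by Fact~\ref{stable} each has distribution $C(0,R)$. Lemma~\ref{three} yields
$E[W_{jk}\mid U]=R$ and $E[W_{jk}^2\mid U]\leq 4R^2$. Now take expectations over $U$.
\end{proof}

It remains to repeat the round and take a median of means.

\begin{lem}\label{reduce}
Suppose that $\rho$ is a $K$-envelope for degree $d$ which can be sampled and evaluated with $O(1)$
operations. Then for densities given by \eqref{input} a $(\delta,\eps)$-relative-error approximation
of all the distances can be computed with $O(Km(m+dn)\eps^{-2}\ln(m/\delta))$ operations.
\end{lem}

\begin{proof}
Let $N=\lceil 64K/\eps^2\rceil$ and let $t$ be the least odd integer with $t\geq 8\ln(m^2/\delta)$.
Run $t$ groups of $N$ rounds, all rounds independent. Average $W_{jk}$ within each group, and let
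$D_{jk}$ be the median of the $t$ averages.

Fix $j,k$ and let $\Delta=\|f_j-f_k\|_1$. If $\Delta=0$ then $D_{jk}=0$. Otherwise, by
Lemma~\ref{round} and Chebyshev's inequality, an average misses $\Delta$ by more than $\eps\Delta/2$
with probability at most $16K/(N\eps^2)\leq 1/4$. The median misses by this much only if more than half
of the averages do. By Hoeffding's inequality that has probability at most $e^{-t/8}\leq\delta/m^2$.
Thus with probability at least $1-\delta$ all pairs satisfy $|D_{jk}-\Delta|\leq\eps\Delta/2$. This
implies \eqref{goal}, because $(1-\eps)(1+\eps/2)\leq 1\leq(1+\eps)(1-\eps/2)$.

By Observation~\ref{prefix} a round costs $O(dmn+m^2)$ operations, and there are
$Nt=O(K\eps^{-2}\ln(m/\delta))$ rounds. With linear-time selection the medians cost another $O(m^2t)$.
\end{proof}

\begin{rem}
It is essential that the three projections of a round share the same $U$. Take $f_1(x)=2x$ and
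$f_2(x)=1$ on $[0,1)$, and $\rho=1$, so that $R=|2U-1|$. If every projection had its own $U$, the
geometric mean of many projected distances would converge to $\exp(E[\ln R])=1/e$. The true distance is
$E[R]=1/2$.
\end{rem}

\section{Piecewise linear functions}\label{s4}

We can now prove the main theorem of~\cite{MS09}.

\begin{thm}\label{linear}
For $m$ piecewise linear densities with $n$ pieces each, given by \eqref{input}, a
$(\delta,\eps)$-relative-error approximation of all pairwise $L_1$-distances can be computed with
$O(m(m+n)\eps^{-2}\ln(m/\delta))$ operations.
\end{thm}

All that is left to compute is the area of a triangle.

\begin{lem}\label{triangle}
The uniform density on $(0,1)$ is a $4$-envelope for degree $1$.
\end{lem}

\begin{proof}
For linear $p$ the maximum $M$ of $|p|$ on $[0,1]$ is attained at an endpoint. By symmetry we may
assume $p(0)=M$. Since $p(1)\geq-M$, we have $p(v)\geq M(1-2v)$ on $[0,1]$. Therefore
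$\int_0^1|p(v)|\dd v\geq\int_0^{1/2}M(1-2v)\dd v=M/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
By Lemma~\ref{triangle} we can apply Lemma~\ref{reduce} with $d=1$, $\rho=1$, and $K=4$.
\end{proof}

\begin{rem}
The algorithm has no rejection step, so the bound on the number of operations holds in every run.
\end{rem}

\section{Piecewise polynomial functions}\label{s5}

For pieces of degree $d$, Theorem~5.1 of~\cite{MS09} gives the bound
$O(m(m+n)d^3\eps^{-3}\ln(m/\delta))$, by discretizing the stochastic integral. Changing $\rho$ in our
algorithm improves this by a factor of at least $d/\eps$.

\begin{thm}\label{poly}
For $m$ piecewise polynomial densities of degree at most $d$ with $n$ pieces each, given by
\eqref{input}, a $(\delta,\eps)$-relative-error approximation of all pairwise $L_1$-distances can be
computed with $O(dm(m+dn)\eps^{-2}\ln(m/\delta))$ operations.
\end{thm}

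We use the Chebyshev (arcsine) density, the usual choice for sampling polynomials in regression (see,
e.\,g.,~\cite{KKP17,MMMWZ23}). The next lemma is a classical Nikolskii-type inequality; we include its
short proof.

\begin{lem}\label{cheb}
The density $\rho(u)=1/(\pi\sqrt{u(1-u)})$ is a $2(d+1)$-envelope for degree $d$.
\end{lem}

\begin{proof}
Substitute $u=(1-\cos\theta)/2$ with $\theta\in(0,\pi)$. Then
${\rm d}u/{\rm d}\theta=\frac12\sin\theta=1/(\pi\rho(u))$. For $p$ of degree at most $d$ let
$$
q(\theta)=\frac{p(u)}{\rho(u)}=\frac\pi2\,p\Big(\frac{1-\cos\theta}2\Big)\sin\theta.
$$
Repeated use of $2\cos\theta\sin(r\theta)=\sin((r+1)\theta)+\sin((r-1)\theta)$ shows that
$q(\theta)=\sum_{r=1}^{d+1}\gamma_r\sin(r\theta)$ for some real $\gamma_r$. By orthogonality of the
sines,
$$
|\gamma_r|=\left|\frac2\pi\int_0^\pi q(\theta)\sin(r\theta)\dd\theta\right|
\leq\frac2\pi\int_0^\pi|q(\theta)|\dd\theta=2\int_0^1|p(v)|\dd v.
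$$
Since $|q(\theta)|\leq\sum_r|\gamma_r|$, we obtain \eqref{env} with $K=2(d+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
If $\theta$ is uniform on $(0,\pi)$ then $(1-\cos\theta)/2$ has the density $\rho$ of
Lemma~\ref{cheb}. So $\rho$ can be sampled and evaluated with $O(1)$ operations, and
Lemma~\ref{reduce} applies with $K=2(d+1)$.
\end{proof}

\begin{rem}
Question~5.8 of~\cite{MS09} asks how fast one can sample the integral of $(1,x,\dots,x^d)$ against
Cauchy motion. We do not answer it. Theorem~\ref{poly} shows that the $\eps^{-2}$ dependence which an
exact sampler would give can be had without one.
\end{rem}

\end{document}
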